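\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bt}{\bm\theta}
\newcommand{\bX}{\bm X}
\newcommand{\bZ}{\bm Z}
\newcommand{\bz}{\bm z}
\newcommand{\bg}{\bm g}
\newcommand{\bu}{\bm u}
\newcommand{\be}{\bm e}
\newcommand{\bQ}{\bm Q}

\title{\bf\Large The Exact Generalization Exponent of Stochastic Gradient Descent in Non-convex Learning with Bounded Hessian Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbation analyses of stochastic gradient descent (SGD) control the generalization error through the Laplacian of the loss, that is, the trace of its Hessian. For bounded losses and $n$ observations, Xiong, Ding, Zuo and Li (2025) state the rate $O(n^{-2/3})$. We determine the true worst-case rate when the Laplacian is uniformly bounded by $\Lambda$. For a fixed number $k$ of steps and any batch size, the error is $O((\log n)^{k-1}/n)$, and this order is attained. For arbitrarily many steps of total size $T$, it is $O\big(n^{-(1+\exp(-\kappa_d\Lambda T))/2}\big)$. Here $\kappa_d$ is an explicit constant that increases from $2/\pi$ in dimension two to $\sqrt{8/(\pi e)}$. The bounds hold for every data-independent batch rule, have dimension-free constants, contain no flatness term, and need no bound on the eigenvalues of the Hessian. Matching lower bounds show that the exponent is exact in every dimension $d\ge2$ and for every batch size. Thus SGD beats $n^{-2/3}$ whenever $\kappa_d\Lambda T<\log3$, and that rate fails for small steps whenever $\kappa_d\Lambda T>\log3$. The same results hold for clipped SGD. For batches of polylogarithmic size, $\Lambda$ in the exponent can be replaced by the Laplacian of the risk near the population trajectory.
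\end{abstract}

\noindent\textbf{Keywords:} Generalization error, Stochastic gradient descent, Hessian trace, Log-Lipschitz gradient, Lower bound

\section{Introduction}

Let $S=\{\bX_1,\ldots,\bX_n\}$ be an i.i.d.\ sample from a distribution $\mu$ on a measurable space $\Omega$. Let $f:\Omega\times\R^d\to\R$ be a loss function, with risk $F(\bt)=\E f(\bX,\bt)$. Stochastic gradient descent (SGD) works on the empirical risk, and the generalization error of its $k^{th}$ iterate $\bt_k$ is
\begin{equation}\label{eq:ge}
ge_k=\E\Big[\frac1n\sum_{i=1}^nf(\bX_i,\bt_k)-F(\bt_k)\Big].
\end{equation}
The expectation is over the sample and the mini-batches.

For non-convex $f$, a common way to bound (\ref{eq:ge}) is to add Gaussian noise to $\bt_k$ in the analysis. The cost of the noise is governed by the Laplacian $\triangle f=\mathrm{tr}\,\nabla^2f$, which therefore serves as a measure of flatness. This paper determines how much generalization a bound on the Laplacian guarantees.

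\subsection{Literature Review}

The stability approach of \citet{Hardt} gives bounds of order $1/n$ for Lipschitz losses with Lipschitz gradients. In the non-convex case, the constant grows exponentially in the product of the smoothness constant and the total step size. \citet{Nikolakakis} extend this analysis to all data-independent batch rules. These results need a bound on the operator norm of the Hessian, and a bound on the trace does not provide one.

The perturbation approach of \citet{Neu} and \citet{WangMao} bounds $ge_k$ by a trajectory term plus a flatness term. With bounded gradients, Laplacian and total step size, balancing the two terms gives $O(n^{-1/3})$. It gives more if the dispersion of the gradients along the run is known to be small. \citet{Peng} let the perturbation depend on the whole run, and obtain bounds in terms of the covariance of the output and the Hessians there. \citet{Zhang} prove a PAC-Bayes bound whose leading term involves the Hessian trace and has order $n^{-1/2}$.

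The fastest rate we know of in this line is stated by \citet[Theorems 3 and 4]{Xiong}. For a loss bounded by $c_0$, with gradient differences bounded by $c_1$, their inequality is
\begin{equation}\label{eq:xiong}
|ge_k|\le|\xi_k|+\frac{c_0c_1}{n}\Big(\sum_{s=1}^k\frac{2\delta_s\eta_s}{\sigma_s^2}\Big)^{1/2}.
\end{equation}
Here $\eta_s$ are the step sizes, $\delta_s\le\eta_s$, the $\sigma_s$ are free noise levels, and $\xi_k$ is the expected change in the generalization gap when $N(0,\sigma_k^2\bm I_d)$ noise is added to $\bt_k$. They use the Laplacian to estimate $\xi_k=O(\sigma_k^2)$ and conclude that $ge_k=O(n^{-2/3})$.

Our analysis borrows from two other sources. For convex generalized linear problems, \citet{ALS} compare gradient descent with its population trajectory and then apply uniform convergence near that trajectory. We follow the same plan. From fluid mechanics, we use the fact that a bounded Laplacian makes the gradient log-Lipschitz, so that nearby trajectories separate with a H\"older exponent that decays in time \citep{Yudovich}. \citet{BC} show that this decay occurs, and \citet{Zlatos} identifies the optimal planar constant $2/\pi$. Our lower bound uses a $d$-dimensional version of the Bahouri--Chemin example.

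\subsection{Contributions and organization of the paper}

Suppose that $|f|\le c_0$ and $|\triangle f|\le\Lambda$, and let $\tau=\Lambda\sum_s\eta_s$. We obtain three main results.

First, we prove an upper bound for all step sizes and batch rules. For fixed $k$, it improves $O(n^{-2/3})$ to $O((\log n)^{k-1}/n)$. Uniformly in $k$, it gives
\[
|ge_k|\le Cc_0(1+\tau)\,n^{-(1+e^{-\kappa_d\tau})/2}
\]
with an absolute constant $C$. Second, we prove lower bounds that match up to a constant for full batches, and up to a factor $\log^2n$ for the usual mini-batch rules. They show that the exponent, including $\kappa_d$, is exact, and that (\ref{eq:xiong}) is false in general. Third, for moderately large batches we show that only the Laplacian of the risk near the population trajectory enters the exponent.

Section 2 states these results, and Section 3 extends them to clipped SGD. Section 4 concludes. All proofs are in Section 5.

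\section{Main Results}

\subsection{Updating Rules}

Fix $d\ge2$, an initial point $\bt_0\in\R^d$ and step sizes $\eta_s>0$. Mini-batch SGD is the recursion
\[
\bt_s=\bt_{s-1}-\eta_s\bg_s(\bt_{s-1}),\qquad
\bg_s(\bt)=\frac1b\sum_{i\in M_s}\nabla f(\bX_i,\bt),\qquad s=1,\ldots,k.
\]
The batches $M_s\subset\{1,\ldots,n\}$ have size $b$. Their joint law, which we call the batch rule, is arbitrary, except that they are independent of $S$. At most $m=\min\{n,kb\}$ observations are used. We assume the following throughout.

\medskip
\noindent\textbf{Condition 1.} The loss is jointly measurable, continuous in $\bt$, and satisfies $|f|\le c_0$.

\noindent\textbf{Condition 2.} The Laplacian of $f$ in $\bt$, in the sense of distributions, is a jointly measurable function with $|\triangle f|\le\Lambda$.
\medskip

By Lemma \ref{lem:reg} below, $f$ is then continuously differentiable in $\bt$ and $\|\nabla f\|\le2\sqrt{c_0\Lambda}$. No separate assumption on the gradients is needed.

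\begin{remark}\label{rem:cond}
Condition 2 is stronger than the hypothesis $\E\triangle f(\bt_k)=O(1)$ of \citet{Xiong}. Some strengthening is necessary, because a bound at the iterates alone gives no uniform rate. The following memorization example, in the spirit of \citet{AKL}, shows this.

Let $\bX$ be uniform on $\{1,\ldots,2n\}$. For each possible empirical distribution $\bm\nu\in\R^{2n}$, add a new coordinate with unit vector $\be'_{\bm\nu}$. Let $\chi$ be a smooth radial cutoff that equals one up to radius $1/8$ and zero beyond radius $1/4$. Set
\[
f(x,\bt)=-\chi(n\bt)\,\be_x^\top\bt-\sum_{\bm\nu}\chi\big(n(\bt-\bm\nu)\big)\,\be_{\bm\nu}'^{\top}\bt+\sum_{\bm\nu}\chi(\bt-\bm\nu-\be'_{\bm\nu})\,1\{\nu_x=0\}.
\]
The terms have disjoint supports, so $f$ and $\nabla f$ are bounded by absolute constants. Two full-batch steps of size one lead from $\bm0$ to $\bm\nu$ and then to $\bm\nu+\be'_{\bm\nu}$. The loss is affine near each iterate, yet $|ge_2|\ge1/2$.
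\end{remark}

Our bounds use the normalized step sizes $a_s=\Lambda\eta_s$, their partial sums $\tau_s=a_1+\cdots+a_s$, and $\tau=\tau_k$. With $\bZ\sim N(0,\bm I_d)$, define
\[
\kappa=\kappa_d=\E\Big|Z_1^2-\frac{\|\bZ\|^2}{d}\Big|,\qquad
\alpha=e^{-\kappa\tau},\qquad
\omega(r)=\kappa\,r\log\Big(1+\frac1r\Big),\quad\omega(0)=0.
\]
The constant $\kappa_d$ increases from $\kappa_2=2/\pi$ to the limit $\sqrt{8/(\pi e)}\approx0.968$. The letter $C$ denotes absolute constants. Positive constants such as $c_\tau$ and $C_\tau$ depend only on their subscripts, and never on $d$.

\subsection{$ge$ and the Reference Paths}

The weight of observation $i$ after $s$ steps is
\[
w_{s,i}=\frac1b\sum_{t\le s}a_t1\{i\in M_t\}.
\]
We write $w_i=w_{k,i}$, so that $\sum_iw_i=\tau$. Condition on the batches and take a subset $J\subset\{1,\ldots,n\}$. Let $\E_J$ denote expectation over $(\bX_i)_{i\in J}$ with everything else held fixed. Conditioning of this kind is used by \citet{Negrea} and \citet{Xiong}. The reference path of $J$ is
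\begin{equation}\label{eq:ref}
\bz^J_0=\bt_0,\qquad \bz^J_s=\bz^J_{s-1}-\eta_s\E_J\,\bg_s(\bz^J_{s-1}).
\end{equation}
It does not depend on the observations in $J$. We bound their contribution to $ge_k$ through the distance between $\bt_k$ and $\bz_k^J$.

\subsection{Upper Bound of $ge$ for Bounded Loss}

\begin{theorem}\label{th:upper}
Assume Conditions 1 and 2, and define
\[
\rho_1=\tau/\sqrt m,\qquad \rho_s=\rho_{s-1}+a_s\omega(\rho_{s-1})\quad(2\le s\le k).
\]
For all step sizes and every batch rule,
\begin{equation}\label{eq:upper}
|ge_k|\le Cc_0\frac{\sqrt m\,\rho_k}{n}.
\end{equation}
In particular,
\begin{equation}\label{eq:closed}
|ge_k|\le\frac{Cc_0}{n}\min\bigg\{(1+\tau)\,m^{(1-\alpha)/2},\ \ \tau\prod_{s=2}^k\Big[1+a_s\log\Big(1+\frac{\sqrt m}{\tau}\Big)\Big]\bigg\}.
\end{equation}
\end{theorem}

The proof, in Section 5.2, has three steps. Integrating over all noise levels at once shows that the observations in $J$ contribute at most a multiple of $\sqrt{|J|}/n$ times the distance from $\bt_k$ to $\bz^J_k$, with no flatness term left over. A log-Lipschitz estimate with the exact constant $\kappa_d$ then controls the growth of this distance. Finally, we group the observations dyadically by the rank of their weights, and combine the groups by concavity.

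\begin{remark}
Replacing one observation moves a full-batch step by $O(1/n)$. A direct stability argument with a log-Lipschitz gradient therefore gives $n^{-\alpha}$, and this exponent tends to zero as $\tau$ grows. The exponent $(1+\alpha)/2$ in (\ref{eq:closed}) exceeds both $\alpha$ and $1/2$ for every $\tau>0$.
\end{remark}

\subsection{Lower Bound of $ge$ and the Exact Exponent}

Let $ge_k^*$ be the supremum of $|ge_k|$ over all $(\Omega,\mu,f)$ that satisfy Conditions 1 and 2, with $d$, $n$, $\bt_0$, the step sizes and the batch rule held fixed. For $B\ge1$, we call the step sizes and batch rule \emph{$B$-balanced} if
\[
P\Big(\sum_iw_i^2>B\tau^2/m\Big)\le1/m.
\]

\begin{theorem}\label{th:lower}
Let $d\ge2$, and let the step sizes be arbitrary.

\noindent(i) Let $b=n$, and define $r_0=0$ and $r_s=r_{s-1}+a_s\big(\omega(r_{s-1})+n^{-1/2}\big)$. Then
\[
c_\tau c_0\frac{r_k}{\sqrt n}\le ge_k^*\le Cc_0\frac{r_k}{\sqrt n}.
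\]
The lower bound holds for a single pair $(\mu,f)$ that depends only on $d,c_0,\Lambda,\tau$ and $\bt_0$.

\noindent(ii) In the $B$-balanced case, if $m\ge3$ and $m\ge C_\tau B\log^3m$, then
\[
ge_k^*\ge\frac{c_\tau c_0}{\sqrt{B\log^3m}}\cdot\frac{\sqrt m\,\rho_k}{n}.
\]
\end{theorem}

We call a batch rule \emph{standard} if the batches are independent and uniform, or if the numbers of times that any two observations are used differ by at most one. The second case covers full batches, cyclic passes, and random reshuffling with $b$ dividing $n$.

\begin{theorem}\label{th:rates}
Fix $d\ge2$, $c_0$, $\Lambda$ and $\tau$. Use $k$ equal step sizes and a standard batch rule, where $k$ and $b$ may depend on $n$, and let $m\to\infty$. Then (\ref{eq:upper}) is tight up to a factor $O(\log^2m)$. Moreover:

\noindent(i) If $k=o(\log m)$, then $ge_k^*=m^{o(1)}/n$. If $k$ is fixed, then $ge_k^*=O\big((\log m)^{k-1}/n\big)$, and this is the exact order for $b=n$.

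\noindent(ii) If $k/\log m\to\infty$, then $ge_k^*=m^{(1-\alpha)/2+o(1)}/n$. In particular, if also $kb\ge n$, then
\[
\lim_{n\to\infty}\frac{\log(1/ge_k^*)}{\log n}=\frac{1+e^{-\kappa_d\tau}}{2}.
\]
\end{theorem}

\begin{remark}\label{rem:false}
The last exponent exceeds $2/3$ exactly when $\kappa_d\tau<\log3$. Above this threshold, Theorem \ref{th:rates} contradicts (\ref{eq:xiong}). Indeed, under Conditions 1 and 2 the hypotheses of (\ref{eq:xiong}) hold with $c_1=4\sqrt{c_0\Lambda}$ when one observation is replaced, and (\ref{eq:heat}) below gives $|\xi_k|\le\Lambda\sigma_k^2$. With $\sigma_s=n^{-1/3}$ and $\tau$ fixed, (\ref{eq:xiong}) would give $ge_k^*=O(n^{-2/3})$ uniformly in $k$. This fails for $k=n$ and every batch size.

The gap lies in Section 6.4 of \citet{Xiong}, where the noise $\bm\epsilon_{k-1}$ is treated as independent of $\bt_{k-1}+\bm\epsilon_{k-1}$. Its conditional law given this sum depends on the data set. We use none of the results of that paper.
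\end{remark}

\begin{remark}
The lower bounds on $ge_k^*$ persist if only infinitely differentiable losses are allowed. Convolution with $N(0,t\bm I_d)$ preserves Conditions 1 and 2. By Lemma \ref{lem:reg}, the loss and its gradient converge uniformly as $t\to0$, so $ge_k$ converges for fixed $n$ and $k$.
\end{remark}

\subsection{Upper Bound of $ge$ from the Expected Laplacian}

The constant $\Lambda$ is a supremum over all observations and parameters. We now replace it, in the exponent, by a local average. Let $\bz_0=\bt_0$ and $\bz_s=\bz_{s-1}-\eta_s\nabla F(\bz_{s-1})$ be the population trajectory. For $R\in(0,1]$, put
\[
\lambda_s=\sup\Big\{\big|\E_{\bX}\triangle f(\bX,\bt)\big|:\ \|\bt-\bz_{s-1}\|\le R\sqrt{dc_0/\Lambda}\Big\}.
\]
The radius is the typical length of a Gaussian perturbation with variance $R^2c_0/\Lambda$ per coordinate.

\begin{theorem}\label{th:local}
Assume Conditions 1 and 2. In the $B$-balanced case with $m\ge3$,
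\[
|ge_k|\le C_{\tau,R}\,c_0\sqrt B\,\frac{m^{(1-\bar\alpha)/2}}{n},\qquad
\bar\alpha=\exp\Big(-\kappa_d\sum_{s=1}^k\eta_s\lambda_s-4\tau\sqrt{\frac{\log m}{b}}\Big).
\]
\end{theorem}

\begin{remark}
If $b\ge\log^3m$, the second term in $\bar\alpha$ changes the bound by a factor of at most $e^{2\tau}$. For fixed $\tau$ and polylogarithmic $B$, the rate then beats $n^{-2/3}$ whenever $\kappa_d\sum_s\eta_s\lambda_s$ is at most a constant smaller than $\log3$. The Laplacians of the individual losses affect only the constant factor.
\end{remark}

\section{Clipped SGD and Its Generalization Error Bounds}

Clipped SGD with threshold $A>0$ replaces $\bg_s$ by $\tilde{\bg}_s=\min\{1,A/\|\bg_s\|\}\,\bg_s$. For bounded losses, the trajectory term in \citet[Theorem 7]{Xiong} is proportional to $b/n$, which would lead to the rate $(b/n)^{2/3}$. Under Condition 2, clipping leaves the worst-case rates unchanged.

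\begin{theorem}\label{th:clip}
Theorems \ref{th:upper}, \ref{th:lower} and \ref{th:rates} hold for clipped SGD with any fixed threshold $A>0$. The constants in the upper bounds are unchanged. Those in the lower bounds may also depend on $A/\sqrt{c_0\Lambda}$.
\end{theorem}

\section{Conclusions}

For bounded losses with bounded Laplacian, the worst-case generalization exponent of SGD is $1$ when the number of steps is $o(\log n)$. It is $(1+e^{-\kappa_d\tau})/2$ when the same total step size is spread over many small steps that cover the sample. The exponent $2/3$ is the point $\kappa_d\tau=\log3$ on this curve.

Several questions remain open. Our bounds for mini-batches differ by a logarithmic factor, and the constants in the lower bounds are not uniform as $\tau\to\infty$. We have not treated unbounded sub-Gaussian losses. Condition 2 also excludes losses with kinks, such as those of ReLU networks.

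\section{Technical Details}

We use the inequalities of Hoeffding, Chernoff, McDiarmid, Efron--Stein and Donsker--Varadhan in their standard forms; see \citet{BLM}.

\emph{Normalization.} Suppose that $f(x,\bt)=c\,f_0(x,l(\bt-\bt_0))$ with $c,l>0$. Then $l(\bt_s-\bt_0)$ is SGD on $f_0$ with step sizes $cl^2\eta_s$, and the error for $f$ is $c$ times the error for $f_0$. For the upper bounds we take $c=c_0$ and $l=\sqrt{\Lambda/c_0}$, so we may assume that $c_0=\Lambda=1$ and $\eta_s=a_s$.

\emph{The constant $\kappa_d$.} The length and direction of $\bZ$ are independent, so $\kappa_d=\E|Y_d-1|$ with $Y_d=dZ_1^2/(Z_1^2+\cdots+Z_d^2)$. The ratio $Y_{d+1}/Y_d$ has mean one and is independent of $Y_d$. Jensen's inequality gives $\kappa_d\le\kappa_{d+1}$. Also $\kappa_2=\E|Z_1^2-Z_2^2|/2=2/\pi$, and $\kappa_d\to\E|Z_1^2-1|=\sqrt{8/(\pi e)}$. Hence $2/\pi\le\kappa<1$.

\emph{The function $\omega$.} It is increasing, concave and bounded by one, with $\omega(0)=0$. Hence it is subadditive, and $\omega(cr)\le c\,\omega(r)$ for $c\ge1$. For a random variable $Y\ge0$,
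\begin{equation}\label{eq:L2}
\|\omega(Y)\|_{L^2}\le\omega(\|Y\|_{L^2}).
\end{equation}
To see this, bound $\omega$ by its tangent at $\|Y\|_{L^2}$, which has nonnegative slope and intercept, and apply Minkowski's inequality.

\subsection{Lemmas}

For a bounded measurable function $\phi$ on $\R^d$, define
\[
P_t\phi(\bz)=\E\,\phi(\bz+\sqrt t\bZ),\qquad
\bQ_t[\phi](\bz)=\E\Big[\phi(\bz+\sqrt t\bZ)\Big(\bZ\bZ^\top-\frac{\|\bZ\|^2}{d}\bm I_d\Big)\Big].
\]
Differentiating the Gaussian density shows that $\|\nabla P_t\phi\|\le\|\phi\|_\infty/\sqrt t$ and that $\bQ_t[\phi]/t$ is the traceless part of $\nabla^2P_t\phi$. Furthermore,
\begin{equation}\label{eq:Q}
\|\bQ_t[\phi](\bz)\|_{op}\le\kappa\|\phi\|_\infty,\qquad
\|\bQ_t[\phi](\bz)\|_F\le\sqrt{2P_t(\phi^2)(\bz)}.
\end{equation}
The first bound follows by evaluating the quadratic form at a unit vector and using rotation invariance. For the second, the matrix $\bQ=\bQ_t[\phi](\bz)$ is symmetric and traceless. Thus $\|\bQ\|_F^2=\E[\phi(\bz+\sqrt t\bZ)\bZ^\top\bQ\bZ]$ and $\E(\bZ^\top\bQ\bZ)^2=2\|\bQ\|_F^2$, and Cauchy--Schwarz applies.

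The first lemma is the classical log-Lipschitz estimate, with the exact leading coefficient and a dimension-free remainder.

\begin{lemma}\label{lem:reg}
Let $c\ge1$ and $K_c=e^{\pi(c+1)}$. Let $h$ be continuous, with $|h|\le c$ and $|\triangle h|\le1$ in the sense of distributions. Then $h$ is $C^1$, and the following hold for all $\bz,\bu\in\R^d$, with $r=\|\bu\|$.

\noindent(a) $\|\nabla h\|\le c+1$, and $\|\nabla h-\nabla P_th\|\le\sqrt t$.

\noindent(b) $\|\nabla h(\bz+\bu)-\nabla h(\bz)\|\le K_c\,\omega(r/K_c)$.

\noindent(c) If $0<r\le1$, then
\[
\Big\|\nabla h(\bz+\bu)-\nabla h(\bz)+\frac12\int_{r^2}^1\bQ_t[\triangle h](\bz)\,\bu\,\frac{dt}{t}\Big\|\le(c+6)r.
\]
\end{lemma}

\begin{proof}
Since $\partial_tP_th=\frac12P_t\triangle h$ and $P_th\to h$ pointwise as $t\to0$,
\begin{equation}\label{eq:heat}
P_{t_0}h=P_{t_1}h-\frac12\int_{t_0}^{t_1}P_t\triangle h\,dt\qquad(0\le t_0\le t_1).
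\end{equation}
The gradient of the integrand is continuous and bounded by $t^{-1/2}$. Taking $t_0=0$ shows that $h$ is $C^1$ and gives (a).

Let $0<r\le1$. Apply (\ref{eq:heat}) to the traceless part of the Hessian, and compute the trace part directly. This gives
\begin{equation}\label{eq:hess}
\nabla^2P_{r^2}h=\frac{P_{r^2}\triangle h}{d}\bm I_d+\bQ_1[h]-\frac12\int_{r^2}^1\bQ_t[\triangle h]\,\frac{dt}{t}.
\end{equation}
By (\ref{eq:Q}), its operator norm is at most $\frac12+c+\kappa\log(1/r)$. Integrate along the segment from $\bz$ to $\bz+\bu$, and use (a) at both ends. Since $\kappa\log K_c\ge2(c+1)$, we obtain
\[
\|\nabla h(\bz+\bu)-\nabla h(\bz)\|\le r\Big(c+\frac52+\kappa\log\frac1r\Big)\le\kappa r\log\frac{K_c}{r}\le K_c\,\omega(r/K_c).
\]
For $r>1$, the left side is at most $2(c+1)\le K_c\,\omega(1/K_c)\le K_c\,\omega(r/K_c)$. This proves (b).

The semigroup property gives $\bQ_t[\triangle h]=2\bQ_{t/2}[P_{t/2}\triangle h]$. By (\ref{eq:Q}), $\bQ_t[\triangle h]$ is therefore Lipschitz in operator norm with constant $2\sqrt{2/t}\le3/\sqrt t$. On the segment, replacing it by its value at $\bz$ changes (\ref{eq:hess}) by at most $\frac12\int_{r^2}^13rt^{-3/2}dt\le3$. The total error in (c) is thus at most $(2+\frac12+c+3)r$.
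\end{proof}

From now on $K=K_1$, and $\|\cdot\|_{L^2}$ is taken with respect to $\E_J$. In the next lemma, the estimate at one noise level is the usual change of measure \citep{XR,Neu}. Integrating it over noise levels is a form of chaining, as in \citet{Asadi}.

\begin{lemma}\label{lem:gap}
For fixed batches and every subset $J$,
\[
\Big|\E_J\sum_{i\in J}\big(f(\bX_i,\bt_k)-F(\bt_k)\big)\Big|\le2\sqrt{|J|}\,\|\bt_k-\bz_k^J\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Let $D=\|\bt_k-\bz_k^J\|_{L^2}$ and $h=\sum_{i\in J}(f(\bX_i,\cdot)-F)$. By Fubini's theorem, $\triangle F=\E_{\bX}\triangle f$. Let $\phi$ be either $h$ or $\triangle h$. At each fixed point, Hoeffding's lemma gives $\E_Je^{v\phi}\le e^{v^2|J|/2}$ for all real $v$. The Donsker--Varadhan inequality for $N(\bt_k,t\bm I_d)$ and $N(\bz_k^J,t\bm I_d)$ gives
\[
vP_t\phi(\bt_k)\le\frac{\|\bt_k-\bz_k^J\|^2}{2t}+\log P_t(e^{v\phi})(\bz_k^J).
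\]
The point $\bz_k^J$ is constant under $\E_J$. By Jensen's inequality, $v\E_JP_t\phi(\bt_k)\le D^2/(2t)+v^2|J|/2$. Optimizing over $v$ yields $|\E_JP_t\phi(\bt_k)|\le D\sqrt{|J|/t}$. Now (\ref{eq:heat}), with $t_0=0$ and $t_1=1$, gives
\[
|\E_Jh(\bt_k)|\le D\sqrt{|J|}\Big(1+\frac12\int_0^1t^{-1/2}dt\Big)=2D\sqrt{|J|}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:path}
For fixed batches, $D_s=\|\bt_s-\bz_s^J\|_{L^2}/K$ satisfies $D_0=0$ and
\[
D_s\le\Big(\sum_{i\in J}w_{s,i}^2\Big)^{1/2}+\sum_{t=1}^sa_t\,\omega(D_{t-1}).
\]
\end{lemma}

\begin{proof}
Let $\bm N_s=\sum_{t\le s}a_t\big(\bg_t(\bz^J_{t-1})-\E_J\bg_t(\bz^J_{t-1})\big)$. It has mean zero. By Lemma \ref{lem:reg}(a), replacing $\bX_i$ for one $i\in J$ changes it by at most $4w_{s,i}$. Subtracting the two recursions, and applying Efron--Stein to each coordinate of $\bm N_s$, we get
\begin{equation}\label{eq:dec}
\bt_s-\bz_s^J=-\bm N_s-\sum_{t\le s}a_t\big(\bg_t(\bt_{t-1})-\bg_t(\bz^J_{t-1})\big),\qquad
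\|\bm N_s\|_{L^2}^2\le8\sum_{i\in J}w_{s,i}^2.
\end{equation}
Each batch average of the loss satisfies the hypotheses of Lemma \ref{lem:reg} with $c=1$. By part (b) and (\ref{eq:L2}), the $t^{th}$ gradient difference has $L^2$ norm at most $K\omega(D_{t-1})$. Minkowski's inequality and $K\ge\sqrt8$ complete the proof.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $x_0>0$ and $x_s=x_{s-1}+a'_s\omega(x_{s-1})$, where $a'_s\ge0$ and $\sum_sa'_s\le\tau'$. Put $\beta=e^{-\kappa\tau'}$. If $x_0^\beta\le1/2$, then $x_s\le2x_0^\beta$ for all $s$.
\end{lemma}

\begin{proof}
Let $x(\cdot)$ solve $\dot x=\omega(x)$ with $x(0)=x_0$. Since $\omega$ is increasing, induction gives $x_s\le x(a'_1+\cdots+a'_s)\le x(\tau')$. The function $y=\log(1+1/x)$ satisfies $\dot y=-\kappa y/(1+x)\ge-\kappa y$. Hence $1+1/x(\tau')\ge x_0^{-\beta}$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

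\begin{proof}
Condition on the batches and relabel the observations so that $w_1\ge w_2\ge\cdots$. Observations with index above $m$ are unused and contribute zero to $ge_k$.

Let $\Phi$ be the composition of the maps $x\mapsto x+a_s\omega(x)$, applied in the order $s=2,\ldots,k$. It is increasing and concave, with $\Phi(0)=0$ and $\Phi(\rho_1)=\rho_k$. For integers $0\le j\le\log_2m$, let $J_j=\{i\le m:2^j\le i<2^{j+1}\}$. Then $|J_j|\le2^j$, and $\sum_{i\in J_j}w_{s,i}^2\le2^jw_{2^j}^2$ for all $s$. Induction in Lemma \ref{lem:path} gives $D_k\le\Phi(2^{j/2}w_{2^j})$ for $J=J_j$. By Lemma \ref{lem:gap}, the conditional generalization error is at most
\[
\frac{2K}{n}\sum_j2^{j/2}\,\Phi\big(2^{j/2}w_{2^j}\big)
\]
in absolute value. We have $\sum_j2^{j/2}\le4\sqrt m$. Since the weights are ordered, $\sum_j2^jw_{2^j}\le2\tau$. Apply Jensen's inequality with masses $2^{j/2}/(4\sqrt m)$, placing the remaining mass at zero. The last display is then at most
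\[
\frac{8K\sqrt m}{n}\,\Phi\Big(\frac{2\tau}{4\sqrt m}\Big)\le\frac{8K\sqrt m\,\rho_k}{n}.
\]
Averaging over the batches proves (\ref{eq:upper}).

The second bound in (\ref{eq:closed}) follows from $\rho_s/\rho_{s-1}\le1+a_s\log(1+1/\rho_1)$. For the first, Lemma \ref{lem:rec} gives $\rho_k\le2\rho_1^\alpha$ if $\rho_1^\alpha\le1/2$. Otherwise $\rho_k\le\rho_1+\tau\le2\tau\le4\tau\rho_1^\alpha$. Finally, $\alpha\log\tau\le\tau e^{-\kappa\tau}\le\pi/(2e)<\log2$, so $\rho_1^\alpha\le2m^{-\alpha/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

\begin{proof}
For the upper bound in (i), take $J=\{1,\ldots,n\}$. Since $w_{s,i}=\tau_s/n$, Lemma \ref{lem:path} gives $D_s\le r_s$ by induction. Lemma \ref{lem:gap} then gives $|ge_k|\le2Kr_k/\sqrt n$.

For the lower bounds, normalize with $c=c_0/9$ and $l=3\sqrt{\Lambda/c_0}$. It suffices to construct a loss with $|f|\le9$ and $|\triangle f|\le1$, for $\bt_0=\bm0$ and $\eta_s=a_s$.

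\medskip
\noindent\textit{Part 1: a saddle with maximal repulsion.} Define
\[
G(\bz)=\mathrm{sign}\Big(z_1^2-\frac{\|\bz\|^2}{d}\Big)\,1\{\|\bz\|^2\le d,\ |z_1|\le2\},\qquad
U=-\frac12\int_0^\infty P_tG\,dt.
\]
We claim that $|P_tG|\le\min\{1,(e/t)^{3/2}\}$. For $d\ge3$, the ball of radius $\sqrt d$ has volume at most $(2\pi e)^{d/2}$, so $|P_tG|\le(e/t)^{d/2}$. For $d=2$, the function $G$ has integral zero and is supported in a disc of radius $\sqrt2$. The gradient of the Gaussian density is at most $(2\pi)^{-1}t^{-3/2}$, so $|P_tG|\le\sqrt2\,t^{-3/2}$. The claim follows.

Consequently $U$ is continuous, $|U|\le3e/2<5$, and $\triangle U=-\int_0^\infty\partial_tP_tG\,dt=G$ in the sense of distributions. Since $U$ is even in every coordinate, $\nabla U(u\be_1)=-\psi(u)\be_1$ for an odd function $\psi$. Lemma \ref{lem:reg}(b) gives
\begin{equation}\label{eq:psiup}
|\psi(u)-\psi(v)|\le K_5\,\omega(|u-v|/K_5).
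\end{equation}
The indicator in $G$ vanishes at $\sqrt t\bZ$ with probability at most $t+t/4$. By the definition of $\kappa$ and (\ref{eq:Q}), $\be_1^\top\bQ_t[G](\bm0)\be_1\ge\kappa-2\sqrt t$. Lemma \ref{lem:reg}(c) now yields
\[
\psi(u)\ge\kappa u\log(1/u)-13u\ge\kappa u\log(2u_*/u)\qquad(0<u\le1),
\]
where $u_*=\frac12e^{-13\pi/2}$. Therefore
\begin{equation}\label{eq:psilow}
\psi(u)\ge q\,\omega(u/q)\qquad(0\le u\le u_*,\ 0<q\le u_*).
\end{equation}

\noindent\textit{Part 2: the learning problem.} Choose a smooth $V:\R\to\R$ with $V(u)=u$ on $[-2,2]$, $|V|\le4$ and $|V''|\le1$. Choose $\gamma\in(0,u_*]$, depending only on $\tau$, so that $2K_5(\gamma\tau/K_5)^\alpha\le u_*$. Let the observations take values in $\{-1,1\}$ with mean $p$, and set
\[
f(x,\bt)=U(\bt)-\gamma xV(\be_1^\top\bt).
\]
Then $|f|\le9$. Also $|\triangle f|\le1$, because $V''(\be_1^\top\bt)$ vanishes wherever $G(\bt)\ne0$.

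Let $\bar X_s$ be the mean of the $s^{th}$ batch and $\bar X$ the mean of the sample. As long as $|u_{s-1}|\le2$, the iterates are $\bt_s=u_s\be_1$, where
\[
u_0=0,\qquad u_s=u_{s-1}+a_s\psi(u_{s-1})+\gamma a_s\bar X_s.
\]
Let $x_0=\gamma\tau/K_5$ and $x_s=x_{s-1}+a_s\omega(x_{s-1})$. By (\ref{eq:psiup}), Lemma \ref{lem:rec} and induction,
\begin{equation}\label{eq:range}
|u_s|\le\gamma\tau+\sum_{t\le s}a_t|\psi(u_{t-1})|\le K_5x_s\le2K_5(\gamma\tau/K_5)^\alpha\le u_*.
\end{equation}
The scalar recursion is thus valid at every step, and
\begin{equation}\label{eq:geex}
ge_k=-\gamma\,\E_p\big[(\bar X-p)u_k\big].
\end{equation}

\noindent\textit{Part 3: full batches.} Take $p=0$. The iterate $u_k$ is an odd function of $\bar X$, and (\ref{eq:psilow}) gives $\bar Xu_k\ge0$. If $|\bar X|\ge1/(2\sqrt n)$, then (\ref{eq:psilow}) with $q=\gamma/2$ gives $|u_s|\ge\gamma r_s/2$ by induction. Since $\E(\sqrt n\bar X)^4\le3$, this event has probability at least $3/16$ by the Paley--Zygmund inequality. Hence $|ge_k|\ge3\gamma^2r_k/(64\sqrt n)$, which proves (i).

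\medskip
\noindent\textit{Part 4: mini-batches.} We show that a small bias $p$ moves the output by a multiple of $\rho_k$. We then convert this into a correlation with the sample, using the differentiation identity behind fingerprinting arguments \citep{Dwork}. Put
\[
\varepsilon=4\tau\sqrt{\frac{B\log m}{m}}\ge\rho_1,\qquad
p_*=\frac{2(K_5+1)\omega(\varepsilon)}{\gamma}+\frac{4\varepsilon}{\tau}.
\]
Since $\omega(\varepsilon)\le\varepsilon\log(1+\sqrt m/\tau)$, we have $p_*\le C'_\tau\sqrt{B\log^3m/m}$. The hypothesis on $m$ makes $p_*\le1/2$.

Take $p=p_*$ and let $N_s=\sum_iw_{s,i}(X_i-p_*)$. For batches with $\sum_iw_i^2\le B\tau^2/m$, Hoeffding's inequality gives $P(|N_s|>\varepsilon/2)\le2m^{-2}$ for each $s$. Divide $[0,\tau]$ into $m$ equal intervals. If $\tau_s$ and $\tau_t$ lie in the same interval, then $|N_s-N_t|\le2\tau/m\le\varepsilon/2$. A union bound over one index per interval shows that $\max_s|N_s|\le\varepsilon$ with overall probability at least $1-3/m$.

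Work on this event, and let
\[
y_s=u_s-\gamma N_s=\gamma p_*\tau_s+\sum_{t\le s}a_t\psi(u_{t-1}).
\]
By (\ref{eq:range}), $|y_s|\le u_*$. By (\ref{eq:psiup}) and the choice of $p_*$,
\begin{equation}\label{eq:y}
\frac{y_s-y_{s-1}}{a_s}\ge\psi(y_{s-1})-K_5\omega(\varepsilon)+\gamma p_*
\ge\psi(y_{s-1})+\gamma\omega(\rho_1)+\frac{\gamma p_*}{2}.
\end{equation}
With the convention $\rho_0=\rho_1$, we claim that $y_s\ge\gamma(\rho_s-\rho_1)+\gamma p_*\tau_s/2$. This holds for $s=0$. If it holds for $s-1$, then (\ref{eq:psilow}) with $q=\gamma$ and subadditivity give
\[
\psi(y_{s-1})+\gamma\omega(\rho_1)\ge\gamma\omega(\rho_{s-1}-\rho_1)+\gamma\omega(\rho_1)\ge\gamma\omega(\rho_{s-1}),
\]
and (\ref{eq:y}) proves it for $s$. Since $p_*\tau/2\ge2\varepsilon$, we conclude that $u_k\ge y_k-\gamma\varepsilon\ge\gamma\rho_k$.

Let $H(p)=\E_pu_k$, which is a polynomial in $p$. By symmetry, $H(0)=0$. Since $|u_k|\le1$ and $\rho_k\ge\tau/\sqrt m$, for $m\ge C_\tau$ we have
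\[
H(p_*)\ge\gamma\rho_k(1-3/m)-3/m\ge\gamma\rho_k/2.
\]
By the mean value theorem, $H'(p)\ge\gamma\rho_k/(2p_*)$ for some $p\in(0,p_*)$. Differentiating the product weights $\prod_i(1+pX_i)/2$ gives
\[
(1-p^2)H'(p)=n\,\E_p\big[(\bar X-p)u_k\big].
\]
For this $p$, (\ref{eq:geex}) yields $|ge_k|\ge3\gamma^2\rho_k/(8np_*)$, which proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{th:rates}}

\begin{proof}
We first check that standard rules are balanced. Note that $\sum_iw_i^2\le\tau\max_iw_i$, and that $w_i$ is $\tau/(kb)$ times the number of uses of observation $i$. If these numbers differ by at most one, they are at most $\lceil kb/n\rceil$, and we may take $B=2$.

For independent uniform batches, each number is binomial with mean $\nu=kb/n$. Let $B=e^2+2\log m$ and $j=Bkb/m=B\max\{1,\nu\}$. By Chernoff's bound, some number exceeds $j$ with probability at most
\[
n(e\nu/j)^j\le n\min\{1,\nu\}e^{-B}=me^{-B}\le1/m.
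\]
Theorems \ref{th:upper} and \ref{th:lower}(ii) now show that $ge_k^*$ equals $\sqrt m\rho_k/n$ up to a factor $O(\log^2m)$.

(i) We have
\[
\tau\le\sqrt m\rho_k\le\tau\Big[1+\frac\tau k\log\Big(1+\frac{\sqrt m}{\tau}\Big)\Big]^{k-1}.
\]
The right side is $m^{o(1)}$ if $k=o(\log m)$, and $O((\log m)^{k-1})$ if $k$ is fixed. For fixed $k$ and $b=n$, we have $r_1=a_1/\sqrt n$, and by induction $r_s/r_{s-1}\sim\frac12a_s\kappa\log n$ for $s\ge2$. Theorem \ref{th:lower}(i) gives the exact order.

(ii) The upper bound is (\ref{eq:closed}). For the lower bound, let $a=\tau/k$ and $l_s=\max\{0,\log(1/\rho_s)\}$, which is nonincreasing in $s$. If $l_{s-1}>0$, the inequality $\log(1+x)\ge x/(1+x)$ gives
\[
\log(1/\rho_s)\le l_{s-1}-\log(1+a\kappa l_{s-1})\le l_{s-1}\exp\Big(-\frac{a\kappa}{1+al_1}\Big).
\]
If $l_{s-1}=0$, then $l_s=0$. Hence $l_k\le l_1\exp\big(-(k-1)a\kappa/(1+al_1)\big)$. Since $l_1\sim\frac12\log m$ and $al_1\to0$, we obtain $\rho_k\ge m^{-\alpha/2-o(1)}$.
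\end{proof}

\subsection{Proof of Theorem \ref{th:local}}

\begin{proof}
Normalize so that $c_0=\Lambda=1$. Condition on the batches, and let $J$ be the set of used indices. Then $|J|\le m$ and $\bz_s^J=\bz_s$. Put $E_s=\|\bt_s-\bz_s\|_{L^2}$. By Lemma \ref{lem:gap}, the conditional error is at most $2\sqrt mE_k/n$. Since the gradients are bounded by two, $E_k\le4\tau$. Batches with $\sum_iw_i^2>B\tau^2/m$ therefore contribute at most $8\tau/n$ in total. From now on, assume that $\sum_iw_i^2\le B\tau^2/m$.

Fix $s$, and let $h$ be the average loss over $M_s$. The matrix $\bQ_t=\bQ_t[\triangle h](\bz_{s-1})$ is an average of $b$ i.i.d.\ matrices, each of Frobenius norm at most $\sqrt2$. Its mean is $\bQ_t[\triangle F](\bz_{s-1})$. Split $\triangle F$ into its parts inside and outside the ball that defines $\lambda_s$. Since $P(t\|\bZ\|^2>R^2d)\le t/R^2$, (\ref{eq:Q}) gives
\[
\|\E_J\bQ_t\|_{op}\le\kappa\lambda_s+\sqrt{2t}/R.
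\]
Let $\zeta=4\sqrt{\log m/b}$, and let $I_t$ be the indicator of the event $\|\bQ_t-\E_J\bQ_t\|_F>\zeta$. This norm has mean at most $\sqrt{2/b}$, and one observation changes it by at most $2\sqrt2/b$. McDiarmid's inequality gives $\E_JI_t\le1/m$. Since $\|\bQ_t\|_{op}\le1$ always holds,
\[
\|\bQ_t\|_{op}\le\kappa\lambda_s+\zeta+\sqrt{2t}/R+I_t.
\]

Let $r=\|\bt_{s-1}-\bz_{s-1}\|$ and $L=7+2/R$. For $r\le1$, apply Lemma \ref{lem:reg}(c), using $r\le\sqrt t$ in the term that contains $I_t$. We obtain
\[
\|\bg_s(\bt_{s-1})-\bg_s(\bz_{s-1})\|\le Lr+\Big(\lambda_s+\frac\zeta\kappa\Big)\omega(r)+\frac12\int_0^1I_t\,t^{-1/2}dt.
\]
This also holds for $r>1$, because the left side is at most four. The last term has $L^2$ norm at most $m^{-1/2}$. With $a'_t=a_t(\lambda_t+\zeta/\kappa)$, (\ref{eq:dec}) and (\ref{eq:L2}) give
\[
E_s\le4\tau\sqrt{B/m}+\sum_{t\le s}\big(La_tE_{t-1}+a'_t\,\omega(E_{t-1})\big).
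\]
Thus $E_s\le\bar E_s$, where $\bar E_0=4\tau\sqrt{B/m}$ and $\bar E_s=(1+La_s)\bar E_{s-1}+a'_s\omega(\bar E_{s-1})$.

Let $x_0=m^{-1/2}$ and $x_s=x_{s-1}+a'_s\omega(x_{s-1})$. Since $\omega(cr)\le c\,\omega(r)$ for $c\ge1$, induction gives $\bar E_s\le(1+4\tau\sqrt B)e^{L\tau_s}x_s$. Note that $\exp(-\kappa\sum_sa'_s)=\bar\alpha$. If $m^{-\bar\alpha/2}\le1/2$, Lemma \ref{lem:rec} gives $x_k\le2m^{-\bar\alpha/2}$. Otherwise $E_k\le4\tau\le8\tau m^{-\bar\alpha/2}$. In both cases $E_k\le C_{\tau,R}\sqrt B\,m^{-\bar\alpha/2}$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{th:clip}}

\begin{proof}
Define the reference paths (\ref{eq:ref}) with $\tilde{\bg}_s$ in place of $\bg_s$. Lemma \ref{lem:gap} uses only that $\bz_k^J$ is constant under $\E_J$. Lemma \ref{lem:path} uses two properties of $\bg_s$: its modulus of continuity, and the fact that replacing $\bX_i$ changes it by at most $4\cdot1\{i\in M_s\}/b$. Clipping is the projection onto a ball, so it is $1$-Lipschitz and preserves both properties. The upper bounds follow as before.

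In the lower bound construction, (\ref{eq:psiup}) and (\ref{eq:range}) show that every batch gradient along the run has norm at most $\gamma+K_5\,\omega\big(2(\gamma\tau/K_5)^\alpha\big)$. Undoing the normalization multiplies this by $\sqrt{c_0\Lambda}/3$. For $\gamma$ small enough in terms of $\tau$ and $A/\sqrt{c_0\Lambda}$, the result is below $A$. Clipping is then never active, and the lower bounds carry over.
\end{proof}

\end{document}
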